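# Does Constraint Tightening Make the Closed Loop Safer? The Shape of the Satisfaction Probability in Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online constraint tightening in stochastic model predictive control (MPC) searches over the function $H$ that maps a tightening parameter to the long-term probability of constraint satisfaction. This article asks which functions can occur as $H$. We consider linear-quadratic MPC with an exact model, one unbounded input, one half-space constraint of relative degree one, and a scalar tightening. A standard argument bounds $H$ from below by the distribution function of the noise on the constrained output. When that noise is Gaussian, we show that every continuous function between this bound and one is approximated uniformly by stable plants of sufficiently high order. This holds on any compact parameter interval throughout which the origin satisfies the tightened constraint, or throughout which it violates it. We then prove that $H$ is nondecreasing to the right of the mode of a unimodal output noise if a closed-loop $\ell_1$ gain is small. The sharp threshold is $1$ for horizon one, and $1/15$ suffices for all horizons under log-concave noise. Lastly, for a DC-DC converter benchmark with uniform noise, bounded input and Riccati terminal cost, we prove that $H$ strictly decreases on $[-1,-0.14]$ for every horizon.

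## I. Introduction

Chance constraints are often enforced by running a nominal MPC controller with tightened constraints. Tightening by a quantile of the noise guarantees the desired probability [2], but can be conservative when violations are averaged over time [3]. Several methods therefore tune the tightening from closed-loop behavior, by feedback on observed violations [4]–[7] or by root finding on simulations [8]. These methods are guided by the expectation that more tightening gives fewer violations, although their guarantees may rest on other devices, such as robust invariance in [7].

Capone, Brüdigam and Hirche [1] take a different route. They treat the long-term probability of constraint satisfaction as an unknown function $H$ of the tightening, fit a nonparametric model to it, and explore the parameter space at random. They report that $H$ was locally increasing in their experiments. This raises a question about $H$ itself. Does a linear MPC loop give $H$ some structure that makes such generality unnecessary, or can $H$ have any shape?

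The closest results we know concern the expressiveness of the control law. Parametric convex programs can represent general continuous feedback laws [9], [10]. Löfberg [11] recently embedded piecewise affine dynamics in linear MPC to prove that stability is undecidable. These constructions are deterministic and rely on the freedom to choose several decision variables, constraints, or a general convex cost. A single nonlinearity with delayed feedback can also emulate a neural network when its weights are modulated externally in time [12]. We borrow the idea of spreading a computation over time, but our loop is time-invariant and must keep its own clock under unbounded noise. Calibration methods for non-monotone risks exist [13], but do not determine which risk functions a control loop produces. To our knowledge, this has not been characterized.

### A. Contribution and Structure

For one input and one half-space constraint, the contributions are as follows.

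(i) Without input bounds and for Gaussian output noise, we determine the continuous uniform limits of the functions $H$, on intervals where the feasibility of the origin does not change. The one-step bound is their only restriction.

(ii) Without input bounds, we give monotonicity conditions for $H$ to the right of the noise mode. The condition for horizon one has a sharp constant. The condition for log-concave noise is independent of the horizon and the dimension.

(iii) In the uniform-noise converter example of [1], with the terminal weight replaced by the Riccati weight, we prove that $H$ decreases on most of the interval searched there.

Sections II and III describe the problem and the controller. Sections IV–VI present the three results, and Section VII concludes. The proofs are in the appendices.

### B. Notation

We write $a_+=\max(a,0)$, $a_-=(-a)_+$ and $\|x\|_P^2=x^\top Px$. The $i$-th entry of $x\in\mathbb R^n$ is $[x]_i$, with $[x]_i=0$ for $i>n$. The standard normal distribution function is $\Phi$, with $\Phi(\infty)=1$.

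## II. Problem Setup

Consider the system and constraint
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad h(x)=c^\top x+b\le 0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R$, $c^\top B\neq0$ and deterministic $x_0$. The noise is independent and identically distributed (iid), integrable and of zero mean. The distribution function $G$ of $c^\top w_t$ is continuous.

The stage cost $l$ is a nonnegative quadratic form. The terminal weight $P$ is the stabilizing Riccati solution, that is,
$$l(x,u)+\|Ax+Bu\|_P^2-\|x\|_P^2=\varrho\,(u-Kx)^2,\tag{1}$$
where $\varrho>0$ and $F=A+BK$ is Schur stable.

Given a horizon $N\ge1$ and a tightening $\gamma\in\mathbb R$, the controller solves
$$\begin{aligned}\min\ &\sum_{\tau=0}^{N-1}l(x_{\tau|t},u_{\tau|t})+\|x_{N|t}\|_P^2\\ \text{s.t. }&x_{0|t}=x_t,\quad x_{\tau+1|t}=Ax_{\tau|t}+Bu_{\tau|t},\\ &h(x_{\tau+1|t})\le-\gamma,\qquad \tau=0,\dots,N-1,\end{aligned}\tag{2}$$
and applies $u_t=u_{0|t}$. Problem (2) is always feasible, so no backup law is needed. As in the experiments of [1], the same $\gamma$ is used at every prediction step, and it may be negative. We study
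$$H_T(\gamma)=\frac1T\sum_{t=1}^{T}\Pr\big(h(x_t)\le0\big),\qquad H(\gamma)=\lim_{T\to\infty}H_T(\gamma).$$

## III. Control Strategy and Closed-Loop Behavior

Write $u=Kx-v/(c^\top B)$ and $g=B/(c^\top B)$. Then $x_{t+1}=Fx_t-gv_t+w_t$, and by (1), problem (2) minimizes $\sum_\tau v_{\tau|t}^2$. Define
$$r_k=c^\top F^kg,\qquad \kappa=\sum_{k\ge1}|r_k|.$$
A unit correction $v$ lowers the next constrained output by $r_0=1$. The gain $\kappa$ measures all of its later effects.

Let $\bar x_{t+1}=F\bar x_t+w_t$, $\bar x_0=x_0$, be the unconstrained closed loop, and put $\xi_t=c^\top F\bar x_t+b$. The predicted outputs before and after correction are
$$z_t=c^\top Fx_t+b=\xi_t-\sum_{k=1}^tr_kv_{t-k},\qquad y_t=z_t-v_t.\tag{3}$$
Since $h(x_{t+1})=y_t+c^\top w_t$ and $y_t\le-\gamma$, we obtain the standard one-step bound [2]
$$H_T(\gamma)=\frac1T\sum_{t=0}^{T-1}\mathbb E\,G(-y_t)\ \ge\ G(\gamma).\tag{4}$$
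For $N=1$, the controller is the *one-step law*
$$v_t=(z_t+\gamma)_+,\qquad y_t=\min(z_t,-\gamma).\tag{5}$$

**Definition 1.** A *shift plant* has $[Ax]_i=[x]_{i+1}$, $c^\top x=[x]_1$, $l=u^2$, $P=0$, and $B=-(1,r_1,\dots,r_{n-1})^\top$ with all $r_k\ge0$.

For a shift plant, $K=0$ and $v=u$. The plant is stable, and a positive input never raises the constrained output at any later time.

## IV. Attainable Probabilities of Constraint Satisfaction

Our main result is a converse to (4).

**Theorem 1.** *Let $\sigma,\eta>0$, $b\in\mathbb R$, and let $\Gamma$ be a compact interval. Let $f$ be continuous on $\Gamma$ with*
$$\Phi(\gamma/\sigma)\le f(\gamma)\le1.$$
*In each of the following cases there is a shift plant with $c^\top w_t\sim\mathcal N(0,\sigma^2)$ for which $H$ exists, does not depend on $x_0$, and satisfies $\sup_\Gamma|H-f|<\eta$.*

*(a) Suppose $b+\gamma\le0$ on $\Gamma$. Then one plant works for all $N$. Its noise acts on two coordinates, and on the second it is a mixture of two Gaussians. Without noise, the closed loop reaches the origin from every state within $2n$ steps.*

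*(b) Suppose $b+\gamma>0$ on $\Gamma$ and $N$ is given. Then the noise can be Gaussian with positive definite covariance. The closed loop satisfies the uniform drift and minorization conditions of [1, Assumption 1], and $H$ is real analytic.*

*Proof.* See Appendix A. ∎

By (4), no other continuous function can be approximated in this way.

**Remark 1.** Fix a risk $\delta$, and let $\Gamma$ be as in Theorem 1 and lie below the quantile $\sigma\Phi^{-1}(1-\delta)$. For any two disjoint compact subsets of $\Gamma$, some plant satisfies $H>1-\delta$ on the first and $H<1-\delta$ on the second. The set of admissible tightenings can thus have arbitrarily many components. By case (a), a long horizon, an exact model and nominal convergence do not prevent this.

**Remark 2.** The cost can be made positive definite without changing the controller. Take $P=\alpha\,\mathrm{diag}(1,\dots,n)$ and $l=u^2+\|x\|_P^2-\|Ax+Bu\|_P^2$. Then (1) holds with $K=0$. Since $\|x\|_P^2-\|Ax\|_P^2=\alpha\|x\|_2^2$, the form $l$ is positive definite for small $\alpha>0$.

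## V. Conditions for Monotonicity

The plants constructed for Theorem 1 have a large gain $\kappa$. A small gain restores the expected behavior wherever the density of the output noise is nonincreasing.

**Theorem 2.** *Let $G$ be concave on $[\gamma_0,\infty)$.*

*(i) If $N=1$ and $\kappa\le1$, then every $H_T$ is nondecreasing on $[\gamma_0,\infty)$, and so is $H$ where it exists.*

*(ii) If $w_t$ has a log-concave density and $\kappa\le1/15$, then for every $N$, $H$ exists and is nondecreasing on $[\gamma_0,\infty)$.*

*(iii) The constant in (i) is sharp. For every $\kappa>1$ there are a shift plant with this gain and a noise distribution with $G=\Phi$ such that, for $N=1$, $H(\gamma)<H(1)$ for some $\gamma>1$.*

*Proof.* See Appendix B. ∎

For Gaussian output noise one can take $\gamma_0=0$, which covers all nonnegative tightenings. Part (ii) includes both noise distributions used in [1].

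### A. Discussion

The gain $\kappa$ is computed from the model and the cost alone. When Theorem 2(i) or (ii) applies, the admissible tightenings in $[\gamma_0,\infty)$ form an interval, and a bracketing search is justified. Without a restriction on the plant, Theorem 1 shows that values of $H$ in one region say nothing about a separate region. This supports the global exploration in [1], even for linear plants.

Theorem 1 places no bound on the plant order and does not assert that such plants are typical. We do not know whether its all-horizon statement holds with entirely Gaussian zero-mean noise. We do not claim that $1/15$ is sharp.

## VI. Converter Example

A decreasing $H$ also occurs in a familiar plant. The linearized DC-DC converter used in [1], [2] has
$$A=\begin{bmatrix}1&0.0075\\-0.143&0.996\end{bmatrix},\qquad B=\begin{bmatrix}4.798\\0.115\end{bmatrix}.$$
As in [1], we take $h(x)=[x]_1$, $l=[x]_1^2+10[x]_2^2+u^2$, $x_0=0$, and $w_t$ uniform on $[-0.14,0.14]^2$. We also add their input bound $|u_{\tau|t}|\le0.2$ to (2). We use the Riccati terminal weight, whereas [1] uses a Lyapunov weight.

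**Theorem 3.** *In this setting, for every $N$ and every $\gamma\in[-1,-0.1]$, the controller remains feasible and $H(\gamma)$ exists. The function $H$ is strictly decreasing on $[-1,-0.14]$ and nondecreasing on $[-0.14,-0.1]$. Moreover, if $-1\le\gamma<\gamma'\le-0.14$ and both loops receive the same noise, then almost surely every violation under $\gamma$ is also a violation under $\gamma'$.*

*Proof.* See Appendix C. ∎

Here all $r_k$ with $k\ge1$ are negative, so clipping a peak of $[x]_1$ prolongs the excursion. For $\gamma\le-0.14$, the clipped peak is still a violation, and nothing is gained in return.

The decreasing range covers more than 70% of the interval $[-1,0.2]$ searched in [1]. On it, $H\le1/2$, so the result does not conflict with the local increase observed there at higher satisfaction levels. Since $\kappa\approx0.988$, it also shows that the restriction $\gamma\ge\gamma_0$ in Theorem 2(i) is needed.

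## VII. Conclusion

In the settings of Theorem 1, one input and one linear constraint suffice to give the long-term satisfaction probability any continuous shape above the one-step bound, up to arbitrarily small error. Under the noise conditions of Theorem 2, a bound on the later effects of a correction restores monotonicity to the right of the noise mode. It remains open which shapes occur at a fixed plant order, and what the best gain threshold is for long horizons.

## Appendix A - Proof of Theorem 1

We reduce the problem to a scalar recursion and design that recursion to run in cycles. Each cycle tosses a coin whose bias is a prescribed function of $\gamma$. The prediction then spends almost the whole cycle either close to the tightened boundary or far inside it.

Choose $\mu\ge0$, with $\mu=0$ in case (b), such that $d=\gamma+b+\mu$ ranges over $[d_-,d_+]\subset(0,\infty)$. Let $Z_t$ be iid standard normal. For $\epsilon>0$ and weights $\rho\in[0,\infty]^D$, with $\infty\cdot0=0$, consider
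$$X_t=d+\epsilon Z_t,\qquad I_t=\sum_{k=1}^D\rho_kv_{t-k},\qquad v_t=(X_t-I_t)_+.\tag{6}$$
Put $s_t=(I_t-X_t)_+$ and $R_t=\Phi((\gamma+s_t)/\sigma)$. A time $t$ *fires* if $v_t>0$, is *blocked* if $I_t=\infty$, and is *clean* if none of the preceding $D$ times fires.

After $D$ consecutive nonpositive values of $X$, the next time is clean, whatever the past. Hence (6) has a unique stationary solution, with which every solution eventually coincides. Let $H_{\rho,\epsilon}(\gamma)$ be the stationary mean of $R_t$.

**Lemma 1.** *In each case of Theorem 1, $H_{\rho,\epsilon}$ is a uniform limit on $\Gamma$ of functions $H$ of plants with the properties stated in that case.*

*Proof. Finite weights.* Replace each infinite weight by $M$. Replace $X_t$ by $X_t-\mu M\chi_t$, where $\chi_t=\mathbb 1\{U_t<1/M\}$ and the $U_t$ are independent uniform variables on $[0,1]$. Denote the resulting stationary quantities by a superscript $M$, evaluated at parameters $\gamma_M\to\gamma$.

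Consider the finite window from the last run of $D$ negative values of $X$ before time $0$ up to time $0$. For large $M$, all $\chi_t$ vanish in this window and the run remains negative. Almost surely, no $X_t-I_t$ equals zero. Induction through the window gives $I_t^M\to I_t$ and $v_t^M\to v_t$, with $v_t^M=0$ eventually whenever $v_t=0$.

Thus $\mathbb ER_0^M\to H_{\rho,\epsilon}(\gamma)$. Since the sequence $\gamma_M$ was arbitrary, the convergence is uniform. It remains to realize the modified recursion, whose finite weights we again call $\rho$.

*Case (a).* Take $n=D+1$ and $r_k=\rho_k$. Let $[w_{t-1}]_2=\mu+\epsilon Z_t-\mu M\chi_t$, which has zero mean. Let the first noise coordinate be an independent $\mathcal N(0,\sigma^2)$ variable, and let the others vanish. The constraints in (2) read
$$b+\gamma+[x_t]_{\tau+2}\le\sum_{j=0}^{\tau}r_{\tau-j}u_{j|t},\qquad\tau=0,\dots,N-1.\tag{7}$$
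Replacing inputs by their positive parts preserves (7), so the optimal inputs are nonnegative. After $n$ steps, therefore, $[x_t]_i\le0$ for all $i\ge3$. The constraints with $\tau\ge1$ then hold for all nonnegative inputs.

Hence (5) holds for every $N$. By (3), this is the modified recursion, and $G(-y_t)=R_t^M$. Without noise, all coordinates are nonpositive after $n$ steps. The input then vanishes, and $x_{2n}=0$.

*Case (b).* Take $n=ND+1$, $r_{Nk}=\rho_k$, and $r_j=0$ for the other $j\ge1$. Let the noise coordinates be independent Gaussians, the first with variance $\sigma^2$ and the others with variance $\epsilon^2/(n-1)$. The constraints (7) decouple, so (5) holds. For $t\ge n$, the variables $\xi_t=b+\sum_{k=1}^{n-1}[w_{t-k}]_{k+1}$ are iid $\mathcal N(b,\epsilon^2)$. Each residue class of times modulo $N$ thus follows (6).

Put $\Lambda=\sum_i2^i|[B]_i|$ and
$$V(x)=1+\sum_i2^i\big(\Lambda([x]_i)_++([x]_i)_-\big).$$
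Since $B\le0$ and $0\le u_t\le([x_t]_2)_++d_+$, we have $\mathbb E[V(x_{t+1})\mid x_t]\le\frac34V(x_t)+C$, uniformly on $\Gamma$. The transition density is uniformly bounded below between points of the compact set $\{V\le8C\}$. This gives [1, Assumption 1], with the uniform distribution on that set as minorizing measure.

For analyticity, read $X_0,X_{-1},\dots$ until a run of $D$ nonpositive values at negative times is complete. The number $\Theta$ of values read has a geometric tail, and $s_0$ is a function of these values alone. A Gaussian change of measure gives
$$H(\gamma+\epsilon\zeta)=\sum_j\mathbb E\Big[\mathbb 1_{\{\Theta=j\}}\,\Phi\Big(\frac{\gamma+\epsilon\zeta+s_0}{\sigma}\Big)e^{\zeta\sum_{i=0}^{j-1}Z_{-i}-j\zeta^2/2}\Big].$$
The function $\Phi$ is entire and bounded on horizontal strips. For complex $|\zeta|\le1$, the Cauchy–Schwarz inequality bounds the $j$-th term by $C\Pr(\Theta=j)^{1/2}e^{j|\zeta|^2/2}$. The series is therefore analytic near $\zeta=0$. ∎

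The next lemma supplies the coin. It combines Bernstein approximation with the Gumbel-maximum formula familiar from discrete choice [14].

**Lemma 2.** *Let $\varphi:[d_-,d_+]\to[0,1]$ be continuous and let $q\ge3$ be an integer. There are integers $0\le\ell_1<\ell$ and numbers $\omega_0=0$, $\omega_1,\dots,\omega_\ell\ge0$ such that, for all $d\in[d_-,d_+]$,*
$$\Big|\Pr\Big(\arg\max_{0\le t\le\ell}(Z_t+\omega_td)>\ell_1\Big)-\varphi(d)\Big|\le\frac1q.$$

*Proof.* Approximate $\varphi$ by a Bernstein polynomial in $e^d/(1+e^d)$ with rational coefficients in $(0,1)$. Clearing denominators gives finitely many positive integers $\alpha_k,\alpha_k'$, $k\ge0$, such that
$$\frac{\sum_k\alpha'_ke^{kd}}{\sum_k(\alpha_k+\alpha'_k)e^{kd}}\tag{8}$$
is within $1/(2q)$ of $\varphi$.

Divide $\{0,\dots,\ell_1\}$ into groups of sizes $\alpha_kM$, with $0$ in group $k=0$. Divide $\{\ell_1+1,\dots,\ell\}$ into groups of sizes $\alpha'_kM$. On both groups with label $k$, set $\omega_t=k/\sqrt{2\log M}$.

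There are constants $b_M$ such that $\Phi(b_M+x/\sqrt{2\log M})^M\to\exp(-e^{-x})$ [15, Theorem 1.5.3]. Let $Y$ be the maximum of $Z_t+\omega_td$ over a group of size $\alpha M$ and label $k$. Then $\exp(-\sqrt{2\log M}\,(Y-b_M))$ converges in law to an exponential variable of rate $\alpha e^{kd}$. The groups are independent, so the probability in the lemma converges to (8). The same holds along any sequence $d_M\to d$, so the convergence is uniform. ∎

We now define the weights. Apply Lemma 2 to
$$\varphi(d)=\frac{1-f(\gamma)}{1-\Phi(\gamma/\sigma)},$$
and set
$$m=2\ell+1,\qquad L=qm,\qquad D=(q+1)L-1,\qquad\beta=1+1/q.$$
Call $1,\dots,\ell$ *test slots* and $m,2m,\dots,(q-1)m$ *relay slots*. Let $\mathcal V=\{\ell_1+1,\dots,\ell\}$.

Choose $C_0$ with $\Pr(\max_{0\le t<L}|Z_t|>C_0)\le1/q$. For the relay slots $t$, in increasing order, choose $\omega_t$ such that
$$\omega_td_-/2>2C_0+2\sum_{\text{slots }i<t}(2C_0+2d_+\omega_i).\tag{9}$$
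Let $\bar\omega=\max_t\omega_t$. For $\epsilon<1/\bar\omega$, define $\rho$ as follows.

| Lag | Weight $\rho_k$ |
|---|---|
| $1\le k<L$ | $1-\epsilon\omega_k$ if $k$ is a slot; $\infty$ if $m$ divides $k+t$ for some $t\in\mathcal V$; otherwise $2$ |
| $L\le k<2L$ | $\infty$ |
| $2L\le k<qL$ | $\infty$ if $(k\bmod L)<m$; otherwise $\beta$ |
| $qL\le k\le D$ | $\infty$ |

The cases in the first row are disjoint because $m>2\ell$.

Start at a clean time $0$, and let $S\ge1$ be the next clean time. Let $\mathcal E$ be the event that $|Z_t|\le\epsilon^{-1/2}$ for $0\le t<(q+2)L$. Below, constants may depend on everything fixed so far, but not on $\epsilon$ or $d$. The constants in $O(1/q)$ depend only on $d_+/\sigma$.

**Lemma 3.** *As $\epsilon\to0$, uniformly on $\Gamma$,*
$$\frac{\mathbb E[\mathbb 1_{\mathcal E}S]}{qL}=1+O(1/q)+o(1),\qquad\frac{\mathbb E\big[\mathbb 1_{\mathcal E}\sum_{t=0}^{S-1}R_t\big]}{qL}=f(\gamma)+O(1/q)+o(1).$$

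*Proof.* Work on $\mathcal E$, whose probability tends to one, and let $\epsilon$ be small. Then $v_0=X_0=d+O(\sqrt\epsilon)$. A time in $[1,D]$ that is not a slot cannot fire, because its weight from time $0$ is at least $\beta$. At a slot,
$$v_t\le\epsilon(Z_t-Z_0+\omega_tX_0)_+=O(\sqrt\epsilon).\tag{10}$$
The last firing $t^*<L$ blocks $(D,D+t^*]$. Hence $S=D+t^*+1\in[(q+1)L,(q+2)L)$, which proves the first claim.

At a test slot,
$$\frac{v_t}\epsilon=\Big(Z_t+\omega_td-Z_0-\sum_{0<j<t}\frac{v_j}\epsilon+O(\sqrt\epsilon)\Big)_+.$$
By induction,
$$Z_0+\sum_{0<j\le t}\frac{v_j}\epsilon=\max_{0\le j\le t}(Z_j+\omega_jd)+O(\sqrt\epsilon).$$
Apart from near ties, which have probability $O(\sqrt\epsilon)$, a test slot fires exactly when it sets a new maximum. By Lemma 2, some slot in $\mathcal V$ fires with probability $\varphi(d)+O(1/q)+o(1)$.

Suppose a slot in $\mathcal V$ fires. It blocks every relay slot, so all firings of the cycle lie in $[0,\ell]$. At each $t\in[2L,qL)$ with $(t\bmod L)\ge2m$, they all act with weight $\beta$. At these times $s_t=d/q+O(\sqrt\epsilon)$, and
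$$R_t=\Phi(\gamma/\sigma)+O(1/q)+o(1).$$

Suppose no slot in $\mathcal V$ fires and $\max_{0\le t<L}|Z_t|\le C_0$. Every earlier firing then acts on a relay slot with weight at most $2$. Since $X_0\in[d_-/2,2d_+]$, (9) and (10) show that every relay slot fires. The firings at $0,m,\dots,(q-1)m$ block all of $[2L,qL)$, so $R_t=1$ there.

In both cases, at most $6L$ times of the cycle are unaccounted for. The second claim follows from $\varphi\,\Phi(\gamma/\sigma)+1-\varphi=f$. ∎

Outside $\mathcal E$, cycles can overlap. We must show that this rare disorder does not persist long enough to affect the average.

**Lemma 4.** *For small $\epsilon$, given any history before a time $t_0\ge0$, the expected wait for a clean time is at most $\exp(C\log^3(1/\epsilon))$.*

*Proof.* Put
$$J=\lceil2q\log(1/\epsilon)/\log\beta\rceil,\qquad T_0=(qJ+4)D,\qquad C_1=1+\bar\omega d_+.$$
In the window $[t_0,t_0+T_0)$, condition on
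$$Z_{t_0+j}\in[-C_1(j+1),\,-C_1(j+1)+1],\qquad0\le j<T_0.\tag{11}$$
This event has probability at least $e^{-CT_0^3}$. Given (11), the $Z_t$ remain independent and have densities bounded by $CT_0$. Moreover, $X_t\le d_+$, and $X_t$ falls by at least $\epsilon\bar\omega d_+$ per step. We show that the window contains a clean time with conditional probability at least $1/2$. Repeating over successive windows then proves the lemma.

*Step 1: firings become isolated.* Call a firing a *leader* if none of the preceding $L-1$ times fires. No two firings differ by a lag in $[L,2L)$. Hence every firing is a leader or follows one by fewer than $L$ steps. At a leader, all firings among the preceding $D$ times have lags in $[2L,qL)$ and weight $\beta$.

Let $t$ be a leader in the window, and let $t'\in(t,t+L)$ lie in the window. Those earlier firings still act at $t'$, with weights at least $\beta$. Therefore
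$$I_{t'}\ge I_t+(1-\epsilon\bar\omega)v_t=X_t-\epsilon\bar\omega v_t\ge X_{t'},$$
and $t'$ does not fire. From $t_0+L$ on, every firing in the window is thus a leader.

*Step 2: the number of remembered firings cannot grow.* Enumerate the firing times as $\theta_i$, and put $a_i=v_{\theta_i}$. Let $k_i$ count the firings in $[\theta_i-D,\theta_i)$. For $\theta_i\ge t_0+L+D$ in the window, we have $k_i\le q$ and
$$a_i+\beta(a_{i-1}+\dots+a_{i-k_i})=X_{\theta_i},\tag{12}$$
with all these amplitudes in $(0,d_+]$. If $k_{i+1}>k_i$, then $I_{\theta_{i+1}}\ge X_{\theta_i}\ge X_{\theta_{i+1}}$, which is impossible. So $k_i$ is nonincreasing.

If the window has no clean time, it contains at least $qJ+1$ such firings, all with $k_i\ge1$. Consequently,
$$k_i=\dots=k_{i+J}=k\quad\text{for some }i\text{ and some }1\le k\le q.\tag{13}$$

*Step 3: a long constant run is unlikely.* Fix a time $t$ and condition on the history through $t$. Suppose that (13) holds with $\theta_i=t$.

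Then $\theta_{i+1}$ is the first time after $\theta_{i-k}+D$ at which $\theta_{i-k+1},\dots,\theta_i$ all act with weight $\beta$. Indeed, $\theta_{i+1}$ has this property. An earlier such time would have the same $I$ and a larger $X$, and would fire. By induction, on the event (13), $\theta_{i+1},\dots,\theta_{i+J}$ equal times determined by the history through $t$.

The moduli of the roots of $\zeta^k+\beta(\zeta^{k-1}+\dots+1)$ have product $\beta$. Some root therefore satisfies $|\zeta|\ge\beta^{1/q}$. Factoring it out of (12) gives a fixed linear combination $W_j$ of $a_j,\dots,a_{j-k+1}$ with $|W_j|\le C$ and $W_j=\zeta W_{j-1}+X_{\theta_j}$. Thus
$$\Big|W_i+\sum_{j=1}^J\zeta^{-j}X_{\theta_{i+j}}\Big|\le C\beta^{-J/q}\le C\epsilon^2.$$
Given all other noise values, this confines the value of $Z$ at the first of the predetermined times to an interval of length $C\epsilon$. Its conditional probability is at most $CT_0\epsilon$. Summing over $t$ bounds the probability of (13) by $CT_0^2\epsilon$, which is below $1/2$ for small $\epsilon$. ∎

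*Proof of Theorem 1.* We have $\Pr(\mathcal E^c)\le Ce^{-1/(2\epsilon)}$. Lemma 4 with $t_0=(q+2)L$ gives
$$\mathbb E[\mathbb 1_{\mathcal E^c}S]\le Ce^{-1/(2\epsilon)}\big((q+2)L+e^{C\log^3(1/\epsilon)}\big)\to0.$$
Clean times are regeneration times. The renewal-reward theorem and Lemma 3 yield
$$H_{\rho,\epsilon}(\gamma)=\frac{\mathbb E\sum_{t=0}^{S-1}R_t}{\mathbb ES}=f(\gamma)+O(1/q)+o(1),$$
uniformly on $\Gamma$. Choose $q$ large, then $\epsilon$ small, and apply Lemma 1. ∎

## Appendix B - Proof of Theorem 2

Let $\gamma_0\le\gamma<\gamma'=\gamma+\Delta$, and mark quantities at $\gamma'$ by a prime. Put $\Lambda=(G(\gamma')-G(\gamma))/\Delta$. By concavity, $G$ is $\Lambda$-Lipschitz on $[\gamma',\infty)$. Changing first $\gamma$ and then $\zeta$ gives, for all real $\zeta,\zeta'$,
$$G(\max(\gamma',\zeta'))-G(\max(\gamma,\zeta))\ge\Lambda\big(\Delta\,\mathbb 1_{\{\zeta\le\gamma\}}-|\zeta'-\zeta|\big).\tag{14}$$

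*Part (i).* Fix the noise. By (3) and (5), $z_0,\dots,z_{T-1}$ are continuous and piecewise affine in $\gamma$. It suffices to compare parameters in a common closed piece, on which $z_t+\gamma\ge0$ for $t$ in a fixed set $\mathcal S$ and $z_t+\gamma\le0$ otherwise. There,
$$\sum_{t<T}|z_t'-z_t|\le\kappa\sum_{t<T}|v'_t-v_t|\le|\mathcal S|\Delta+\sum_{t\in\mathcal S}|z'_t-z_t|.$$
Hence $\sum_{t\notin\mathcal S}|z'_t-z_t|\le|\mathcal S|\Delta$. In $\sum_tG(-y_t)$, the terms in $\mathcal S$ gain $|\mathcal S|\Lambda\Delta$ in total. By (14), the others lose at most this amount. Taking expectations in (4) proves (i).

*Part (ii).* Put $X_{\tau,t}=\gamma+b+c^\top F^{\tau+1}\bar x_t$. The constraints in (2) are
$$X_{\tau,t}\le\sum_{j=0}^\tau r_{\tau-j}v_{j|t}+\sum_{k\ge1}r_{\tau+k}v_{t-k}.$$
The optimality conditions give $v_{j|t}=\sum_{i=j}^{N-1}r_{i-j}\nu_{i,t}$ with multipliers $\nu_{i,t}\ge0$. After substitution, the right-hand side equals $\nu_{\tau,t}+(\mathcal L\nu)_{\tau,t}$. Here $\mathcal L$ is linear, causal and time-invariant, with absolute row sums at most
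$$\lambda=(1+\kappa)^2-1\le31/225.$$
Complementarity becomes
$$\nu=Y_+,\qquad Y=X-\mathcal L\nu,\qquad-y_t=\max(\gamma,\gamma-Y_{0,t}).\tag{15}$$

For stationary $\bar x_t$, (15) is a contraction on stationary functions of the past noise, in the norm $\|\nu\|=\max_\tau\mathbb E|\nu_{\tau,t}|$. The distance $e_t$ between its fixed point and the multipliers started from $x_0$ is bounded and satisfies $\limsup e_t\le\lambda\limsup e_t$. So $H$ exists and equals its stationary value. We now work in stationarity and drop $t$.

Let $\psi(a)=\mathbb E(X_0+a)_+$ and $p=\Pr(X_0>0)$. Since $X_{\tau,t}$ is a conditional expectation of $X_{0,t+\tau}$, Jensen's inequality gives $\mathbb E(X_\tau+a)_+\le\psi(a)$. On the (possibly empty) left half-line where $p=0$, we get $\nu=0$, and $H$ is constant.

Assume $p>0$, and put $\eta=\psi(0)/p$. Marginals and convolutions of log-concave functions are log-concave [16]. Hence $\psi$ is log-concave, and $\psi(a)\le\eta p\,e^{a/\eta}$. By (15), $\|\mathcal L\nu\|\le\alpha\eta p$, where $\alpha=\lambda/(1-\lambda)<0.16$. Since $a\mapsto a_+-(a-\eta)_+$ is 1-Lipschitz,
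$$\Pr(Y_0\ge0)\ge\frac{\mathbb E[(Y_0)_+-(Y_0-\eta)_+]}{\eta}\ge(1-e^{-1}-\alpha)p>0.47p.$$
Likewise,
$$\Pr(Y_\tau\ge0)\le\frac{\mathbb E(Y_\tau+\eta)_+}{\eta}\le(e+\alpha)p<2.88p.$$

Iterating the contraction at both parameters gives $|Y'-Y|\le2\Delta$ almost surely. In particular, $H$ is continuous. It also follows that
$$|\nu'-\nu|\le\Delta\,\mathbb 1_{\{Y>-2\Delta\}}+|\mathcal L(\nu'-\nu)|,$$
and therefore $\|\mathcal L(\nu'-\nu)\|\le\alpha\Delta\max_\tau\Pr(Y_\tau>-2\Delta)$. Apply (14) with $\zeta=\gamma-Y_0$, for which $\zeta'-\zeta=(\mathcal L(\nu'-\nu))_0$. This gives
$$H(\gamma')-H(\gamma)\ge\Lambda\Delta\Big(\Pr(Y_0\ge0)-\alpha\max_\tau\Pr(Y_\tau>-2\Delta)\Big).$$
The bracket is positive for small $\Delta$, because $0.16\cdot2.88<0.47$. A continuous function that is locally nondecreasing to the right of every point is nondecreasing. This proves (ii).

*Part (iii).* Take a shift plant with $n=2m+2$, $r_1=\kappa$, and $r_k=0$ for $k\ge2$. Let
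$$(\phi_1,\dots,\phi_{2m+1})=(2,\,2+\kappa,\dots,2+\kappa,\,\kappa).$$
Let $[w_t]_1$ be standard normal, and let $[w_t]_{k+1}=\phi_k(\chi_t-p)$ with independent Bernoulli$(p)$ variables $\chi_t$. Choose $b=-2+p\sum_k\phi_k$. For $t\ge n$, $\xi_t=-2+\sum_k\phi_k\chi_{t-k}$ consists of pulses on a constant background. For $\gamma<2$, the input vanishes outside the pulses, so $H$ exists by regeneration.

Let $\gamma=1+\Delta$ with $\Delta\ge0$ small. The first $2m$ inputs of an isolated pulse are
$$v_j=1+\Delta\frac{1-(-\kappa)^j}{1+\kappa},$$
and its last input is zero. The pulse contributes
$$2m\,\Phi(1+\Delta)+\Phi\Big(2-\Delta\frac{\kappa(\kappa^{2m}-1)}{\kappa+1}\Big)$$
to $\sum_tG(-y_t)$. Since $\kappa>1$, its derivative at $\Delta=0$ is negative for large $m$. Fix such an $m$, and a small $\Delta>0$ at which the contribution has dropped by some $a>0$. Pulses that are not isolated affect a fraction $O(p^2)$ of all times. Hence $H(1+\Delta)-H(1)=-ap+O(p^2)<0$ for small $p$. ∎

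## Appendix C - Proof of Theorem 3

The Riccati equation gives, to the digits shown,
$$K=(-0.28578,\ 0.49102),\qquad F=\begin{bmatrix}-0.37115&2.36344\\-0.17586&1.05247\end{bmatrix}.$$
The eigenvalues of $F$ are $p_1\approx0.64237$ and $p_2\approx0.03895$. Its trace $t_F$ lies in $(0.681,0.6814)$, its determinant $d_F$ lies in $(0.025,0.0251)$, and $r_1\approx-0.31450$.

Put $\phi_k=(p_1^k-p_2^k)/(p_1-p_2)$. By the Cayley–Hamilton theorem, $F^k=\phi_kF-d_F\phi_{k-1}I$ for $k\ge1$. Thus $r_k<0$, and $c^\top F^k$ has a negative first and a positive second entry. From $c^\top(I-F)^{-1}\approx(-0.1527,\ 6.8764)$ we obtain
$$\kappa\approx0.988<1,\qquad0.14\sum_{k\ge1}\|c^\top F^k\|_1\in(1.12,1.125).\tag{16}$$

We first identify the controller. Coincidence of MPC with a clipped linear law is known for input constraints [17]. We verify the corresponding property here directly.

**Lemma 5.** *For $\gamma\in[-1,-0.1]$ and every $N$, the input-constrained controller is feasible and coincides with (5) along all trajectories from $x_0=0$.*

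*Proof.* Run (5) with any noise sequence in $[-0.14,0.14]^2$, and write $o_t=[x_t]_1$. By (3) and (16), $z_t\ge\xi_t\ge-1.125$. Hence $y_t\in[-1.125,-\gamma]$ and $o_t\in[-1.265,1.14]$. The Cayley–Hamilton theorem gives
$$z_{t+1}=t_Fy_t-d_Fo_t+(t_F-r_1)v_t+c^\top Fw_t.\tag{17}$$
Here $t_Fy_t-d_Fo_t\le0.6814|\gamma|+0.0318\le|\gamma|$. It follows that
$$v_{t+1}\le(0.996\,v_t+c^\top Fw_t)_+.\tag{18}$$
Since $|c^\top Fw_t|\le0.383$, we get $v_t\le100$.

The input satisfies $4.798\,u_t=y_t-o_t-0.0075[x_t]_2$. Solving $z_t=c^\top Fx_t$ for $[x_t]_2$ shows that $0.0075[x_t]_2\in[-0.006,0.33]$, and that it is at most $0.006$ when $v_t=0$. By (17),
$$z_{t+1}-o_{t+1}=(t_F-r_1)v_t+\big[-(1-t_F)y_t-d_Fo_t+c^\top(F-I)w_t\big].$$
The bracket has modulus at most $0.359+0.032+0.523<0.92$. Using also $o_{t+1}=y_t+[w_t]_1$, we bound $y_{t+1}-o_{t+1}$ as follows.

- It is at most $0.14$ if $v_t>0$, and at most $0.92$ if $v_t=0$.
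- It is at least $-0.14$ if $v_{t+1}>0$, and at least $-0.92$ if $v_{t+1}=0$.

Since $u_0=0$, we conclude that $|u_t|\le0.926/4.798<0.2$ for all $t$.

At time $t$, form a plan by continuing (5) with zero noise. It satisfies the state constraints and, by the above, the input bounds. By (18), its corrections $v=(v_{\tau|t})_\tau$ are positive on an initial segment, possibly empty, and zero afterwards. The state constraints are active on that segment.

Let $\mathcal T$ be the lower triangular Toeplitz matrix with first column $(r_0,\dots,r_{N-1})^\top$. It has unit diagonal and nonpositive off-diagonal entries, so $\mathcal T^{-1}\ge0$ entrywise. The multipliers $\nu=\mathcal T^{-\top}v$ are therefore nonnegative and vanish beyond the segment. The plan thus satisfies the optimality conditions, with zero multipliers for the input bounds. By strict convexity, it is the unique optimizer. ∎

*Proof of Theorem 3.* By Lemma 5,
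$$v_t=\Big(\xi_t+\gamma+\sum_{k\ge1}|r_k|v_{t-k}\Big)_+.\tag{19}$$
Since $\kappa<1$ and $\xi_t$ is bounded, (19) has a unique bounded stationary solution. The solution from $x_0=0$ converges to it as in Appendix B, so $H$ exists. The function $G$ is concave on $[-0.14,\infty)$, and Theorem 2(i) gives the claim on $[-0.14,-0.1]$.

By (19) and (3), $v_t$ and $z_t$ are nondecreasing in $\gamma$. For $\gamma\le-0.14$, we have $-\gamma+[w_t]_1>0$ almost surely. A violation at time $t+1$ then occurs exactly when $z_t+[w_t]_1>0$. This proves the inclusion of violations. It also gives $H=\mathbb E\,G(-z_t)\le\mathbb E\,G(-\xi_t)=1/2$ in stationarity, by symmetry of the noise.

For strictness, let $-1\le\gamma<\gamma'\le-0.14$ and use the stationary solutions. By (16), $\Pr(\xi_s>1)>0$, so by ergodicity $\xi_s>1$ at some $s<t$ almost surely. At that time $v_s'>v_s$. Since all $r_k$ with $k\ge1$ are negative, $z_t'>z_t$ almost surely.

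With positive probability, $|\xi_s|<0.05$ over an arbitrarily long stretch ending at $t$. On this stretch $v_s\le\sum_{k\ge1}|r_k|v_{s-k}$, so the bounded sequence $v_s$ decays uniformly. Hence $\Pr(|z_t|<0.14)>0$. On this event $G(-z_t')<G(-z_t)$, and therefore $H(\gamma')<H(\gamma)$. ∎

## References

[1] A. Capone, T. Brüdigam, and S. Hirche, "Online constraint tightening in stochastic model predictive control: A regression approach," arXiv:2310.02942, 2023.

[2] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Autom. Control*, 2017.

[3] M. Korda, R. Gondhalekar, F. Oldewurtel, and C. N. Jones, "Stochastic MPC framework for controlling the average constraint violation," *IEEE Trans. Autom. Control*, 2014.

[4] F. Oldewurtel et al., "Adaptively constrained stochastic model predictive control for closed-loop constraint satisfaction," *Amer. Control Conf.*, 2013.

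[5] D. Muñoz-Carpintero, G. Hu, and C. J. Spanos, "Stochastic model predictive control with adaptive constraint tightening for non-conservative chance constraints satisfaction," *Automatica*, 2018.

[6] A. Ghosh, C. Cortes-Aguirre, Y.-A. Chen, A. Khurram, and J. Kleissl, "Adaptive relaxation based non-conservative chance constrained stochastic MPC," arXiv:2406.01973, 2024.

[7] J. Shi and C. N. Jones, "Disturbance-adaptive model predictive control for bounded average constraint violations," arXiv:2503.24169, 2025.

[8] E. Bradford, L. Imsland, D. Zhang, and E. A. del Rio Chanona, "Stochastic data-driven model predictive control using Gaussian processes," *Comput. Chem. Eng.*, 2020.

[9] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. Autom. Control*, 2008.

[10] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. Autom. Control*, 2015.

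[11] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[12] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk, "Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops," *Nature Commun.*, 2021.

[13] A. N. Angelopoulos, "Conformal risk control for non-monotonic losses," arXiv:2602.20151, 2026.

[14] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*. Academic Press, 1974.

[15] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[17] J. A. De Doná and G. C. Goodwin, "Elucidation of the state-space regions wherein model predictive control and anti-windup strategies achieve identical control policies," *Amer. Control Conf.*, 2000.
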